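\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}

\title{\textbf{Randomized Greedy Methods for Online Kalman Sensor Scheduling with Optimal Competitive Ratios}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study sensor scheduling for a Kalman filter when the available sensors and the constraints on them are revealed one step at a time. The dynamics are known, linear and Gaussian, with nonsingular process noise. The objective is the total reduction in mean square error over the horizon. We determine exactly the worst-case price of not knowing the future. Over systems whose consecutive states have correlation at most $a\in(0,1)$, the optimal competitive ratio of a randomized policy against an oblivious adversary is $(1-a)/(1+a)$. This guarantee does not depend on the horizon, the dimension, the measurement noise or any weak-submodularity constant, and deterministic policies are strictly worse. Our algorithm, \textsc{Hedged Randomized Greedy} (HRG), turns any $\gamma$-approximation for the weighted one-step problem into a policy with ratio $(1-\epsilon)\gamma(1-a)/(1+a)$, using $O(\epsilon^{-2})$ calls per step. We also find the exact ratio when the budget is multiplied by any integer. Finally, when future availability follows a known, finitely supported distribution, one sampling policy attains these ratios in expectation for every time, direction and task simultaneously.
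\end{abstract}

\section{Introduction}\label{sec:intro}
A large sensor network can rarely operate all of its sensors at once. When it tracks a dynamical system, it must choose a subset at every time step, and each choice affects the estimation error at all later steps. Most of the theory concerns a single choice.

For a single step, the reduction in mean square error (MSE) is not submodular, but its deviation from submodularity can be bounded. This gives guarantees for \textsc{Greedy} and its sampled variants \cite{das,khanna,hashemi,harshaw}. Kaya et al.~\cite{kaya} extend randomized greedy selection to budget-constrained, performance-constrained and robust problems. In their satellite experiments they rerun the selection at every step of a filter and report the error over the horizon. Their guarantees, however, compare each selection only with the best selection for that step. This leaves a basic question open: \emph{how much can be lost by scheduling one step at a time?}

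For mutual information and related log-determinant criteria, submodularity limits the loss to a factor of two \cite{fisher,williams,tzoumas}. That argument fails for the MSE \cite{jawaid}. Approximate supermodularity gives guarantees for a sensor set that stays fixed over the horizon, but they vanish as the sensors become accurate \cite{chamon}. Per-step cardinality bounds form a matroid, and under matroid constraints the submodularity ratio alone gives \textsc{Greedy} no constant factor \cite{ward}. Tree search and integer programming can find optimal schedules \cite{vitus,dutta}, but they need all future sensors in advance.

In this work, we answer the question for the MSE reduction in known linear Gaussian systems with nonsingular process noise, under arbitrary per-step constraints. The answer depends only on the largest correlation $a$ between consecutive states. We propose \textsc{Hedged Randomized Greedy} (HRG), which calls a one-step solver a constant number of times and selects one of the answers at random. With an exact solver, and for every sequence of sensors fixed in advance, its expected MSE reduction is at least $(1-\epsilon)\frac{1-a}{1+a}$ times that of the best schedule in hindsight. No policy can guarantee more than $\frac{1-a}{1+a}$, even with unlimited computation, and deterministic policies fall strictly short. If the policy may spend $\alpha$ budgets per step, for an integer $\alpha\ge2$, the exact ratio becomes
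\[
\frac{(\alpha-1)(1-a^2)}{\alpha-1+a^2}.
\]

We then consider robustness across tasks. Suppose that future availability is random, with a known, finitely supported law and arbitrary dependence over time. We show that a single policy recovers the same fraction of the expected covariance reduction of any clairvoyant scheduler. The guarantee holds at every time in the positive semidefinite order.

We know of no earlier tight competitive ratio for this problem. The closest that known tools come is the square $\bigl(\frac{1-a}{1+a}\bigr)^2$. It follows by optimizing each step in isolation and combining the eigenvalue bounds of \cite{das} with Peligrad's two-sided variance inequality for Markov chains \cite{peligrad}. Our proofs use the martingale--coboundary decomposition of Gordin \cite{gordin}. The regularized greedy step is in the spirit of online primal--dual methods \cite{devanur,eghbali}, and the multi-task policy is a form of posterior sampling \cite{thompson}.

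Section~\ref{sec:motiv} motivates the model and Section~\ref{sec:back} sets it up. Section~\ref{sec:hrg} analyzes HRG and its look-ahead version, and Section~\ref{sec:robust} treats multiple tasks. Section~\ref{sec:examples} gives the examples that establish optimality.

\section{Motivation: Satellites with Uncertain Availability}\label{sec:motiv}
Consider an Earth-observing constellation such as that of \cite{kaya}. Its orbits are predictable, but clouds, failures and competing requests decide which observations can be made and at what cost. An operator must commit to the present observations before learning the next options.

Two difficulties arise. First, the observation that most reduces the present error may matter little later. Let the initial state have independent coordinates of variances $1$ and $2$, one of which may be read exactly. Let the dynamics multiply the first coordinate by $a\Lambda$ and add noise of variance $(1-a^2)\Lambda^2$, and let them replace the second by fresh noise. If no sensor is available at the second step, minimizing the present MSE gains $2$ in total, while the other choice gains $1+a^2\Lambda^2$. The usual myopic rule therefore has no guarantee in terms of $a$.

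Second, an observation may be useful only because it cancels a disturbance in a later one. For example, a reading of the atmosphere may allow a later image of the ground to be corrected. Such complementarity violates diminishing returns, and the operator does not yet know which later observation will be offered. The first difficulty can be removed by reweighting the error. The second determines the optimal ratio.

\section{Preliminaries and Background}\label{sec:back}

\subsection{Notation}
We write $[n]=\{1,\dots,n\}$, $\preceq$ for the positive semidefinite order, and $M^+$ for the pseudoinverse. Second moments of states and measurements are written with $\Cov$. The symbol $\E$ is reserved for the randomness of the policy and of sensor availability.

\subsection{Online Sensor Scheduling}
The state $x_t\in\mathbb R^d$, $t\in[T]$, evolves as $x_{t+1}=F_tx_t+w_t$. Here $x_1$ and the $w_t$ are independent centered Gaussians with covariances $\Sigma_1\succ0$ and $Q_t\succ0$. We let $\Sigma_t=\Cov(x_t)$ and $\Phi_{t,s}=F_{t-1}\cdots F_s$, with $\Phi_{s,s}=I$.

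The \emph{menu} of step $t$ consists of a finite set $\cN_t$ of sensors and a nonempty family $\cI_t\subseteq2^{\cN_t}$ of admissible sets. Sensor $j$ reports $H_{tj}x_t+v_{tj}$, where $v_{tj}$ is centered Gaussian noise, possibly zero, independent of everything else. For a set $\cS$ at a given step, $H_\cS$ and $R_\cS$ denote the stacked observation matrix and noise covariance. The main example of an admissible family is a budget constraint $\{\cS:c_t(\cS)\le B_t\}$ with nonnegative additive costs.

For a schedule $\cS=(\cS_1,\dots,\cS_T)$, let $P_t(\cS)$ be the Kalman error covariance given the selected measurements up to time $t$. For weights $W_t\succeq0$, the objective is
\begin{equation}\label{eq:f}
f(\cS)=\sum_{t=1}^T\tr\bigl(W_t(\Sigma_t-P_t(\cS))\bigr),
\qquad
\OPT=\max_{\cO\in\cI_1\times\dots\times\cI_T}f(\cO).
\end{equation}
The choice $W_t=I$ gives the total MSE reduction.

\begin{definition}[Online policy]
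An online policy knows the dynamics and the weights. It chooses $\cS_t$ irrevocably, as a function of the menus of steps $1,\dots,t$ and its own random bits. For an integer $\alpha\ge1$, it is \emph{$\alpha$-relaxed} if each $\cS_t$ is a union of $\alpha$ admissible sets, not necessarily distinct. It is \emph{$\rho$-competitive} if $\E f(\cS)\ge\rho\,\OPT$ for every menu sequence fixed in advance.
\end{definition}

Under budget constraints, an $\alpha$-relaxed policy spends at most $\alpha B_t$ at step $t$. When $\alpha=1$ it respects every constraint.

\subsection{The Memory Constant}
\begin{definition}[Memory]
Let $\tau>1$ and $a=\sqrt{1-1/\tau}$. The system has \emph{memory at most $\tau$} if $\Sigma_{t+1}\preceq\tau Q_t$ for all $t<T$, or equivalently
\begin{equation}\label{eq:memory}
F_t\Sigma_tF_t^\top\preceq a^2\,\Sigma_{t+1}.
\end{equation}
\end{definition}

Condition \eqref{eq:memory} says that linear functions of $x_t$ and of $x_{t+1}$ have correlation at most $a$. It is invariant under time-varying changes of coordinates. A stable time-invariant system satisfies it with $\tau$ independent of $T$. Our ratios are
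\begin{equation}\label{eq:rho}
\rho_1(\tau)=\frac{1-a}{1+a},
\qquad
\rho_\alpha(\tau)=\frac{\alpha-1}{\alpha\tau-1}\quad(\alpha\ge2).
\end{equation}
They lie in $(0,1)$ and decrease in $\tau$. With $\theta=\max\{a,\alpha-1\}$, substitution shows that in both cases
\begin{equation}\label{eq:theta}
\frac1{\rho_\alpha(\tau)}=\frac{(1+\theta)\tau+(1+1/\theta)(\tau-1)}{\alpha}.
\end{equation}

The model also covers unstable dynamics monitored by known, always-on sensors $H_t^0x_t+v_t^0$ with nonsingular noise. Let $e_t$ be the prediction error of the background filter that uses only these sensors, and take $(e_t,v_t^0)$ as the state. Its dynamics are linear, with process noise $(w_t,v^0_{t+1})$. Add the innovation $H_t^0e_t+v_t^0$ to every admissible set as a noiseless sensor, and subtract the background prediction from the other measurements. This preserves the available information. The background filtering error is linear in the new state, so suitable weights make \eqref{eq:f} the MSE reduction relative to the background filter. The memory condition becomes $\Cov(e_{t+1})\preceq\tau Q_t$.

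\subsection{A Least-Squares Form of the Objective}
Let $\cH$ be the finite-dimensional space of tuples $h=(h^1,\dots,h^T)$ in which each $h^t$ is an $\mathbb R^d$-valued linear function of $(x_1,\dots,x_T)$. We equip it with the positive semidefinite form
\[
\ip{g}{h}=\sum_t\tr\bigl(W_t\Cov(g^t,h^t)\bigr),\qquad\|h\|^2=\ip hh .
\]
Let $X=(x_1,\dots,x_T)\in\cH$, and let $\cH_s$ be the subspace of tuples that depend only on $x_s$. Let $\Pi_s$ be componentwise conditional expectation given $x_1,\dots,x_s$. It is an orthogonal projection for this form.

\begin{definition}[Move]
A \emph{move} of a set $\cS$ at step $s$ is a pair $(\beta,\sigma)\in\cH_s\times\mathbb R_{\ge0}$ of the form
\[
\beta^t=K^tH_\cS x_s,\qquad
\sigma=\sum_t\tr\bigl(W_tK^tR_\cS(K^t)^\top\bigr),
\]
where the $K^t$ are gain matrices with $K^t=0$ for $t<s$.
\end{definition}

Thus $\beta$ is the signal, and $\sigma$ the noise, that step $s$ contributes to a family of causal linear estimates. Scaling the gains by $\lambda$ gives the move $(\lambda\beta,\lambda^2\sigma)$.

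\begin{lemma}\label{lem:ls}
(i) For every schedule $\cS$,
\begin{equation}\label{eq:ls}
f(\cS)=\max\Bigl\{2\ip X\beta-\|\beta\|^2-\sum_s\sigma_s\Bigr\},
\qquad\beta=\sum_s\beta_s,
\end{equation}
where $(\beta_s,\sigma_s)$ ranges over the moves of $\cS_s$. At a maximizer,
$\ip X\beta=\|\beta\|^2+\sum_s\sigma_s=f(\cS)$.

(ii) Given moves of $\alpha$ sets at the same step, their union has a move whose signal is the average signal and whose noise is at most the average noise.
\end{lemma}
\begin{proof}
Let $y_s$ be the selected measurements at step $s$. The estimates $\hat x_t=\sum_{s\le t}K_s^ty_s$ have total weighted error $\|X-\beta\|^2+\sum_s\sigma_s$. The Kalman estimates minimize this error, which gives \eqref{eq:ls}. The identity at a maximizer follows by scaling all gains by $\lambda$ and differentiating at $\lambda=1$. For (ii), pad the gains with zeros, average them, and use convexity of $\sigma$ in the gains.
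\end{proof}

The memory enters the competitive analysis only through the next lemma.

\begin{lemma}\label{lem:memory}
Suppose the memory is at most $\tau$. For $\beta_s\in\cH_s$, $s\in[T]$, let
\[
\beta=\sum_s\beta_s,\qquad\nu_s=\Pi_s\sum_{i>s}\beta_i,\qquad\mu_s=\beta_s+\nu_s .
\]
Then, for every $k\in[T]$,
\begin{gather}
\Bigl\|\sum_{s\ge k}\beta_s\Bigr\|^2=\sum_{s\ge k}\bigl(\|\mu_s\|^2-\|\nu_s\|^2\bigr),\label{eq:pyth}\\
\sum_s\|\nu_s\|^2\le(\tau-1)\|\beta\|^2,\label{eq:hardy}\\
J:=\frac1\alpha\sum_s\Bigl((1+\theta)\|\mu_s\|^2+(1+1/\theta)\|\nu_s\|^2\Bigr)
\le\frac{\|\beta\|^2}{\rho_\alpha(\tau)}.\label{eq:J}
\end{gather}
\end{lemma}
\begin{proof}
We have $\nu_T=0$ and $\nu_s=\Pi_s\mu_{s+1}$ for $s<T$. By the Markov property, $\mu_s\in\cH_s$. Hence
\[
\sum_{s\ge k}\beta_s=\mu_k+\sum_{s>k}(\mu_s-\nu_{s-1})
\]
is an orthogonal sum, and $\|\mu_s-\nu_{s-1}\|^2=\|\mu_s\|^2-\|\nu_{s-1}\|^2$. This proves \eqref{eq:pyth}.

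If a component of $\mu_{s+1}$ is $Mx_{s+1}$, the same component of $\nu_s$ is $MF_sx_s$. So \eqref{eq:memory} gives $\|\nu_s\|^2\le a^2\|\mu_{s+1}\|^2$. Put $V=\sum_s\|\nu_s\|^2$. By \eqref{eq:pyth}, $\sum_s\|\mu_s\|^2=\|\beta\|^2+V$, and therefore $V\le a^2(\|\beta\|^2+V)$. This is \eqref{eq:hardy}. It follows that $\sum_s\|\mu_s\|^2\le\tau\|\beta\|^2$, and \eqref{eq:theta} gives \eqref{eq:J}.
\end{proof}

\section{Competitive Ratios for Greedy Scheduling with Random Sampling}\label{sec:hrg}

\subsection{Budget-Constrained Sensor Scheduling}
HRG accesses the constraints only through a solver for one step. Let
\[
\Delta_t(\cS)=\Sigma_tH_\cS^\top\bigl(H_\cS\Sigma_tH_\cS^\top+\alpha R_\cS\bigr)^+H_\cS\Sigma_t .
\]
This is the covariance reduction obtained from $\cS$ alone, with the measurement noise covariance multiplied by $\alpha$.

\begin{definition}[One-step oracle]
For $\gamma\in(0,1]$, a \emph{$\gamma$-oracle} takes any $\Omega\succeq0$ and returns a possibly random $\cS\in\cI_t$ with
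$\E\tr(\Omega\Delta_t(\cS))\ge\gamma\max_{\cO\in\cI_t}\tr(\Omega\Delta_t(\cO))$.
\end{definition}

\begin{algorithm}[t]
\caption{\textsc{Hedged Randomized Greedy} (HRG)}\label{alg:hrg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} Dynamics, weights, memory bound $\tau$, integer $\alpha\ge1$, accuracy $\epsilon\in(0,1)$, oracle.
\STATE $\eta\gets1/\lceil12\alpha/\epsilon\rceil$, \ $L\gets\eta^{-2}$, \ $\kappa\gets\theta/(1+\theta)$, \ $C\gets0$
\STATE Compute $G_s=\sum_{t\ge s}\Phi_{t,s}^\top W_t\Phi_{t,s}$ for $s\in[T]$.
\FOR{$s=1,\dots,T$}
\STATE Observe the menu of step $s$ and set $U\gets0$.
\FOR{$i=1,\dots,L$}
\STATE $Z\gets I-(C+\kappa U)\Sigma_s^{-1}$
\STATE $\cS^{(i)}\gets$ the oracle's answer for $\Omega=Z^\top G_sZ$
\STATE $D_i\gets\alpha Z\Delta_s(\cS^{(i)})$, \ $U\gets(1-\eta)U+\eta D_i$
\ENDFOR
\STATE Select the union $\cS_s$ of $\alpha$ independent uniform draws from the list $\cS^{(1)},\dots,\cS^{(L)}$.
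\STATE If $s<T$, set $C\gets F_s\bigl(C+\frac1L\sum_iD_i\bigr)F_s^\top$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

HRG is stated in Algorithm~\ref{alg:hrg}. The matrix $G_s$ measures the future value of the present state. The matrix $C$ discounts what the earlier lists explain on average. The term $\kappa U$ steers each oracle call away from the recent answers, so that the list is diverse. The lists never depend on the draws that were actually made.

To interpret the algorithm in $\cH$, put $\psi(\beta,\sigma)=\|\beta\|^2/\alpha+\sigma$ and define
\[
u_s(\cS,r)=\max\bigl\{2\ip\beta r-\psi(\beta,\sigma):(\beta,\sigma)\text{ is a move of }\cS\text{ at step }s\bigr\}.
\]
The maximum is attained, since the expression is a concave quadratic in the gains and is bounded above. We call a maximizer a \emph{best move against $r$}. Scaling gives two facts:
\begin{align}
u_s(\cS,r)&=\psi(\beta,\sigma)\ge\|\beta\|^2/\alpha&&\text{for a best move},\label{eq:scale1}\\
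g\,u_s(\cS,r)&\ge2\ip\beta r-\psi(\beta,\sigma)/g&&\text{for every move of $\cS$ and every }g>0.\label{eq:scale2}
\end{align}

\begin{lemma}\label{lem:dict}
At step $s$ of HRG, there are best moves $(b_i,\sigma^{(i)})$ of $\cS^{(i)}$ against $r_s-\kappa q_i$, where
\begin{equation}\label{eq:abstract}
q_1=0,\quad q_{i+1}=(1-\eta)q_i+\eta b_i,\quad
m_s=\frac1L\sum_ib_i,\quad r_s=X-\sum_{k<s}m_k,
\end{equation}
such that the objective of the $i$th oracle call is $u_s(\cdot,r_s-\kappa q_i)/\alpha$.
\end{lemma}
\begin{proof}
We maintain, for all $t\ge s$, the invariants
\[
\Cov\Bigl(\sum_{k<s}m_k^t,\,x_s\Bigr)=\Phi_{t,s}C,\qquad\Cov(q_i^t,x_s)=\Phi_{t,s}U .
\]
They hold at initialization and imply $\Cov((r_s-\kappa q_i)^t,x_s)=\Phi_{t,s}Z\Sigma_s$. Completing the square shows that the gains
\[
K^t=\alpha\Phi_{t,s}Z\Sigma_sH_\cS^\top\bigl(H_\cS\Sigma_sH_\cS^\top+\alpha R_\cS\bigr)^+,\qquad t\ge s,
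\]
give a best move of $\cS$, with value $\alpha\tr(Z^\top G_sZ\Delta_s(\cS))$. For $\cS=\cS^{(i)}$ its signal satisfies $\Cov(b_i^t,x_s)=\Phi_{t,s}D_i$, so the update of $U$ preserves the second invariant. The update of $C$ preserves the first, because $w_s$ is independent of $x_1,\dots,x_s$ and $\Phi_{t,s}=\Phi_{t,s+1}F_s$.
\end{proof}

The next lemma lets us replace the running averages $q_i$ by the final mean.

\begin{lemma}\label{lem:avg}
Let $0<\eta\le1/2$, $L=\eta^{-2}$, $q_1=0$ and $q_{i+1}=(1-\eta)q_i+\eta b_i$. Put $m=\frac1L\sum_ib_i$ and $M=\frac1L\sum_i\|b_i\|^2$. Then, for every $\beta\in\cH$,
\[
\frac1L\sum_{i=1}^L\ip{b_i-\beta}{q_i}\ge\ip{m-\beta}m-\eta\|\beta\|^2-5\eta M .
\]
\end{lemma}
\begin{proof}
Let $\bar q=\frac1L\sum_iq_i$, $e=m-\bar q$ and $Y=\frac1L\sum_i\ip{b_i}{q_i}$. Summing the recursion gives $q_{L+1}=e/\eta$. Summing the expansions of $\|q_{i+1}\|^2-\|q_i\|^2$ and dividing by $\eta L$ gives
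\[
\frac{\|e\|^2}{\eta}=-\frac{2-\eta}{L}\sum_i\|q_i\|^2+2(1-\eta)Y+\eta M .
\]
Hence $2Y\ge2\|\bar q\|^2+\|e\|^2/\eta-2\eta M$. Since $\|\bar q\|^2\ge\|m\|^2-2\ip me$,
\begin{align*}
2Y-2\ip\beta{\bar q}
&\ge2\ip{m-\beta}m+2\ip{\beta-2m}e+\|e\|^2/\eta-2\eta M\\
&\ge2\ip{m-\beta}m-\eta\|\beta-2m\|^2-2\eta M .
\end{align*}
Finally, $\|\beta-2m\|^2\le2\|\beta\|^2+8M$.
\end{proof}

\begin{theorem}[Performance of HRG]\label{thm:hrg}
Suppose the system has memory at most $\tau$. Given a $\gamma$-oracle, HRG is an $\alpha$-relaxed online policy that makes $\lceil12\alpha/\epsilon\rceil^2$ oracle calls per step. For every menu sequence fixed in advance,
\[
\E f(\cS)\ge(1-\epsilon)\,\gamma\,\rho_\alpha(\tau)\,\OPT .
\]
\end{theorem}
\begin{proof}
Write $\rho=\rho_\alpha(\tau)$ and $\gamma'=(1-\epsilon)\gamma$.

\emph{Step 1: the value of the draws.}
Condition on all the lists. At each step, average the moves of the $\alpha$ drawn sets as in Lemma~\ref{lem:ls}(ii). The resulting signals are independent across steps. The signal of step $s$ has mean $m_s$ and mean squared deviation $(M_s-\|m_s\|^2)/\alpha$, where $M_s=\frac1L\sum_i\|b_i\|^2$. Substituting these moves in \eqref{eq:ls}, and using
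\[
2\ip X{\textstyle\sum_sm_s}-\bigl\|\textstyle\sum_sm_s\bigr\|^2
=\sum_s\bigl(2\ip{m_s}{r_s}-\|m_s\|^2\bigr),
\]
we get $\E[f(\cS)\mid\text{lists}]\ge\sum_sg_s$, where
\begin{equation}\label{eq:gs}
g_s=\frac1L\sum_i\bigl(2\ip{b_i}{r_s}-\psi(b_i,\sigma^{(i)})\bigr)-\Bigl(1-\frac1\alpha\Bigr)\|m_s\|^2 .
\end{equation}

\emph{Step 2: comparison within a step.}
Let $\cO$ be an optimal schedule. Fix arbitrary moves $(\beta_s,\sigma_s)$ of its sets, and put $\psi_s=\psi(\beta_s,\sigma_s)$. Let $u^{(i)}=u_s(\cS^{(i)},r_s-\kappa q_i)$. The $i$th summand in \eqref{eq:gs} equals $u^{(i)}+2\kappa\ip{b_i}{q_i}$.

Let $\lambda=1-10\alpha\eta>0$. By \eqref{eq:scale1}, $(1-\lambda)u^{(i)}\ge10\eta\|b_i\|^2$. By Lemma~\ref{lem:dict}, the oracle guarantee and \eqref{eq:scale2},
\[
\E[\lambda u^{(i)}\mid\text{earlier calls}]
\ge\lambda\gamma\,u_s(\cO_s,r_s-\kappa q_i)
\ge2\ip{\beta_s}{r_s-\kappa q_i}-\frac{\psi_s}{\lambda\gamma}.
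\]
Consequently,
\[
\E g_s\ge\E\Bigl[2\ip{\beta_s}{r_s}+10\eta M_s+\frac{2\kappa}L\sum_i\ip{b_i-\beta_s}{q_i}
-\Bigl(1-\frac1\alpha\Bigr)\|m_s\|^2\Bigr]-\frac{\psi_s}{\lambda\gamma}.
\]
Apply Lemma~\ref{lem:avg}. Since $\kappa\le1$, its error terms contribute at most $10\eta M_s+2\alpha\eta\psi_s$. Also $1/\lambda+2\alpha\eta\le1/(1-12\alpha\eta)\le1/(1-\epsilon)$. With $\chi=2\kappa-1+1/\alpha$, we obtain
\begin{equation}\label{eq:step}
\E g_s\ge\E\bigl[2\ip{\beta_s}{r_s-\kappa m_s}+\chi\|m_s\|^2\bigr]-\psi_s/\gamma'.
\end{equation}

\emph{Step 3: summation over time.}
Define $\beta,\mu_s,\nu_s$ as in Lemma~\ref{lem:memory}. Since $\Pi_sm_s=m_s$,
\[
\sum_s\ip{\beta_s}{r_s}=\ip X\beta-\sum_s\Bigl\langle\sum_{i>s}\beta_i,\,m_s\Bigr\rangle
=\ip X\beta-\sum_s\ip{\nu_s}{m_s}.
\]
After summing \eqref{eq:step}, the terms involving $m_s$ are therefore $\chi\|m_s\|^2-2\ip{\nu_s+\kappa\beta_s}{m_s}$.

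We have $\chi\ge\alpha\kappa(1-\kappa)=\alpha\theta/(1+\theta)^2>0$. Indeed, $\chi=2\kappa$ if $\alpha=1$, and equality holds if $\alpha\ge2$, because then $\kappa=1-1/\alpha$. Moreover, $\nu_s+\kappa\beta_s=(\theta\mu_s+\nu_s)/(1+\theta)$. Completing the square gives
\[
\chi\|m_s\|^2-2\ip{\nu_s+\kappa\beta_s}{m_s}\ge-\frac{\|\theta\mu_s+\nu_s\|^2}{\alpha\theta}.
\]
Now $\psi_s=\|\mu_s-\nu_s\|^2/\alpha+\sigma_s$, and the cross terms cancel in the identity
\begin{equation}\label{eq:cancel}
\|\mu_s-\nu_s\|^2+\frac1\theta\|\theta\mu_s+\nu_s\|^2=(1+\theta)\|\mu_s\|^2+(1+1/\theta)\|\nu_s\|^2 .
\end{equation}
Since $\gamma'\le1$, we conclude that
\begin{equation}\label{eq:master}
\E f(\cS)\ge2\ip X\beta-\frac1{\gamma'}\Bigl(J+\sum_s\sigma_s\Bigr).
\end{equation}
By \eqref{eq:J}, the parenthesis is at most $(\|\beta\|^2+\sum_s\sigma_s)/\rho$. Take the moves that attain \eqref{eq:ls} for $\cO$ and scale them by $\gamma'\rho$. Lemma~\ref{lem:ls}(i) then bounds the right side of \eqref{eq:master} below by $2\gamma'\rho\,\OPT-\gamma'\rho\,\OPT$.
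\end{proof}

Theorem~\ref{thm:hrg} separates the difficulty of one step, measured by $\gamma$, from the interaction between steps, measured by $\tau$. If each menu has polynomially many admissible sets, as when a bounded number of sensors is selected, enumeration gives $\gamma=1$. HRG then uses polynomially many arithmetic operations, and its guarantee holds even for noiseless sensors.

For large selections one can use a weak-submodular method as the oracle, provided that its guarantee holds for every $\Omega$. For example, consider a cardinality bound and nonsingular noise. Let $A_j=H_j^\top(\alpha R_j)^{-1}H_j$ and suppose $\Sigma_t^{1/2}A_j\Sigma_t^{1/2}\preceq\zeta I$. At any covariance $P\preceq\Sigma_t$, a set of further sensors gains at most $\sum_j\tr(\Omega PA_jP)$, while each one alone gains at least $1/(1+\zeta)$ times its term (compare \cite{harshaw}). Thus \textsc{Greedy} is an oracle with $\gamma=1-e^{-1/(1+\zeta)}$ \cite{das}.

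Over long horizons the guarantee also holds with high probability. No martingale assumption of the kind used in \cite{kaya} is needed.

\begin{corollary}\label{cor:hp}
In Theorem~\ref{thm:hrg}, suppose that the oracle attains the factor $\gamma$ on every call. Let $\Lambda=\max_t\tr(W_t\Sigma_t)$. Then, with probability at least $1-\delta$,
\[
\frac{f(\cS)}T\ge(1-\epsilon)\gamma\rho_\alpha(\tau)\frac{\OPT}T-\tau\Lambda\sqrt{\frac{\log(1/\delta)}{2T}} .
\]
\end{corollary}
\begin{proof}
The preceding proof now holds conditionally on the lists, and given the lists the sets $\cS_s$ are independent. By McDiarmid's inequality \cite{mcdiarmid}, it suffices to show that changing one set changes $f$ by at most $\tau\Lambda$.

Let $P_t,P_t'$ belong to schedules that differ only at step $s$. We claim that $P_t'\succeq(1-a^{2(t-s)})P_t$ for $t\ge s$. This is trivial for $t=s$. Since $F_tP_tF_t^\top\preceq(\tau-1)Q_t$, we have $F_tP_tF_t^\top\preceq a^2(F_tP_tF_t^\top+Q_t)$. So prediction turns a bound $P'\succeq(1-\lambda)P$, with $\lambda\in[0,1]$, into $P'\succeq(1-a^2\lambda)P$. A common measurement update preserves such a bound, because the updated variance in direction $z$ is
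$\min_k\{(z-H^\top k)^\top P(z-H^\top k)+k^\top Rk\}$.
This proves the claim, and hence $P_t-P_t'\preceq a^{2(t-s)}\Sigma_t$. Sum over $t$ and exchange the two schedules.
\end{proof}

\subsection{Sensor Scheduling with Look-Ahead}
A policy has \emph{window $\ell$} if it sees the menus up to step $t+\ell-1$ before choosing $\cS_t$. Such a window effectively divides the memory by $\ell$. We use randomly shifted blocks, as in averaging fixed-horizon control \cite{lin}.

\begin{theorem}[Performance with look-ahead]\label{thm:window}
Suppose the system has memory at most $\tau$, and let $\tau_\ell=1+(\tau-1)/\ell$. For every $\epsilon\in(0,1)$ there is an $\alpha$-relaxed policy with window $\ell$ that is $(1-\epsilon)\rho_\alpha(\tau_\ell)$-competitive. It enumerates the admissible selections within blocks of $\ell$ steps.
\end{theorem}
\begin{proof}
Choose a residue modulo $\ell$ uniformly, and cut the horizon after every step in that residue class. Treat each block as one step. Its admissible selections are tuples of admissible sets, and its moves are sums of their moves. Its menu is known when it begins. Run the recursion \eqref{eq:abstract} directly in $\cH$, with exact maximization and with $\theta$ computed from $\tau_\ell$. Draw from the lists as before.

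Fix moves of an optimal schedule, and define $\beta$ and $\nu_s$ on the original time scale. For a block ending at $s$, the role of $\nu$ is played by $\nu_s$, and the role of $\mu$ by the block's signal plus $\nu_s$. The derivations of \eqref{eq:pyth} and \eqref{eq:master} apply unchanged. Apart from Lemma~\ref{lem:ls} and scaling, they need only that the signals of this block are fixed by $\Pi_s$. Thus, given the cuts, \eqref{eq:master} holds with $\gamma'=1-\epsilon$ and
\[
J=\frac{(1+\theta)(\|\beta\|^2+V')+(1+1/\theta)V'}\alpha,
\qquad V'=\sum_{s\text{ ends a block}}\|\nu_s\|^2 .
\]
Each $s<T$ ends a block with probability $1/\ell$, and $\nu_T=0$. So \eqref{eq:hardy} gives $\E V'\le(\tau_\ell-1)\|\beta\|^2$, and \eqref{eq:theta} gives $\E J\le\|\beta\|^2/\rho_\alpha(\tau_\ell)$. Scale the optimal moves as before.
\end{proof}

\section{A Randomized Method for Multi-Task Robustness}\label{sec:robust}
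HRG is tuned to one set of weights, whereas a constellation may serve several tasks. When a statistical model of availability is known, one policy can serve them all.

Let the menus be determined by a random \emph{scenario} $\omega$ with a known, finitely supported law, independent of the states. Let $\cF_1\subseteq\dots\subseteq\cF_T$ describe what has been learned about $\omega$ by each step. We assume that $\cF_t$ determines the menus up to step $t$, and that $\cF_T$ determines $\omega$. A \emph{clairvoyant scheduler} is any map $\omega\mapsto\cO(\omega)$ to admissible schedules. Algorithm~\ref{alg:sfs} imitates it on sampled futures.

\begin{algorithm}[t]
\caption{\textsc{Sampled-Future Scheduling} (SFS)}\label{alg:sfs}
\begin{algorithmic}[1]
\STATE \textbf{Input:} Law of $\omega$, clairvoyant scheduler $\cO$, integer $\alpha\ge1$.
\FOR{$s=1,\dots,T$}
\STATE Draw fresh independent scenarios $\omega_1,\dots,\omega_\alpha$ from the law of $\omega$ given $\cF_s$.
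\STATE Select $\cS_s=\cO_s(\omega_1)\cup\dots\cup\cO_s(\omega_\alpha)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Performance of SFS]\label{thm:sfs}
Suppose the system has memory at most $\tau$. For every finitely supported scenario law and every clairvoyant scheduler $\cO$, SFS is $\alpha$-relaxed and satisfies
\[
\E\bigl[\Sigma_t-P_t(\cS)\bigr]\succeq\rho_\alpha(\tau)\,\E\bigl[\Sigma_t-P_t(\cO)\bigr]
\qquad\text{for every }t\in[T].
\]
\end{theorem}
\begin{proof}
Write $\rho=\rho_\alpha(\tau)$. SFS does not use the weights. It therefore suffices to prove $\E f(\cS)\ge\rho\,\E f(\cO)$ for arbitrary weights, and then take a rank-one weight at a single time.

For each scenario, fix moves $(\beta_s,\sigma_s)$ attaining \eqref{eq:ls} for $\cO(\omega)$, and let $\beta=\sum_s\beta_s$. A scenario sampled at step $s$ has the true menu at that step, so its set and its move are valid there. Average the $\alpha$ sampled moves to obtain a move $(\hat\beta_s,\hat\sigma_s)$ of $\cS_s$. Let $\hat\beta=\sum_s\hat\beta_s$ and $m_s=\E[\beta_s\mid\cF_s]$. Then
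\[
\E\ip X{\hat\beta}=\E f(\cO),\qquad\E\hat\sigma_s\le\E\sigma_s .
\]
Given the true scenario, the $\hat\beta_s$ are independent with means $m_s$. Hence
\[
\E\|\hat\beta\|^2=\E\Bigl\|\sum_sm_s\Bigr\|^2+\frac1\alpha\sum_s\E\|\beta_s-m_s\|^2 .
\]
Let $\beta_s^{(1)}=\E[\beta_s\mid\cF_1]$ and $\beta_s^{(k)}=\E[\beta_s\mid\cF_k]-\E[\beta_s\mid\cF_{k-1}]$ for $k\ge2$. These vectors lie in $\cH_s$, and those with different $k$ are orthogonal in expectation. Since $m_s=\sum_{k\le s}\beta_s^{(k)}$ and $\beta_s-m_s=\sum_{k>s}\beta_s^{(k)}$,
\begin{equation}\label{eq:split}
\E\|\hat\beta\|^2=\sum_k\E\Bigl[\Bigl\|\sum_{s\ge k}\beta_s^{(k)}\Bigr\|^2+\frac1\alpha\sum_{s<k}\|\beta_s^{(k)}\|^2\Bigr].
\end{equation}

Fix $k$ and apply Lemma~\ref{lem:memory} to $(\beta_s^{(k)})_s$. By \eqref{eq:pyth} and $1+\theta\ge\alpha$, the first term in the bracket is at most the part of $J$ with $s\ge k$. By \eqref{eq:cancel}, the second term is at most the part with $s<k$. So the bracket is at most $\|\sum_s\beta_s^{(k)}\|^2/\rho$. Summing over $k$ gives $\E\|\hat\beta\|^2\le\E\|\beta\|^2/\rho$, and therefore
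\[
\E\Bigl[\|\hat\beta\|^2+\sum_s\hat\sigma_s\Bigr]\le\frac{\E f(\cO)}\rho .
\]
Scale the moves $(\hat\beta_s,\hat\sigma_s)$ by $\rho$ and substitute them in \eqref{eq:ls}.
\end{proof}

Theorem~\ref{thm:sfs} gives online guarantees for the other two formulations of \cite{kaya}. For robustness, let tasks $f^1,\dots,f^n$ share the selected sensors. They may have different dynamics, observation matrices and weights, provided that each has memory at most $\tau$. Taking $\cO$ to be the max--min schedule and applying the theorem to each task yields
\[
\min_{i\in[n]}\E f^i(\cS)\ge\rho_\alpha(\tau)\;\E\max_{\cO}\min_{i\in[n]}f^i(\cO).
\]
There is no dependence on $n$, and no budget is exceeded when $\alpha=1$. Note that the minimum on the left is outside the expectation.

For a performance constraint, suppose that $\cO$ always achieves $f(\cO)\ge A$. Each sampled set has the same cost distribution as the clairvoyant set of that step. So SFS achieves $\E f(\cS)\ge\rho_\alpha(\tau)A$ at no more than $\alpha$ times the expected cost of $\cO$.

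\section{Worst-Case Examples}\label{sec:examples}
We now show that the ratios \eqref{eq:rho} cannot be improved. Both examples use the second difficulty of Section~\ref{sec:motiv}. The state consists of a target $z_t$ and disturbances $p_{t,j}$, with
\[
F_t=aI,\qquad Q_t=(1-a^2)I,\qquad\Sigma_t=I .
\]
This system has memory $\tau$. Only the error in $z_T$ is weighted. For a profile $h\in\mathbb R^T$ and a small $\delta>0$, each sensor at step $t$ reports
\begin{equation}\label{eq:sensor}
(\text{a combination of disturbances})+\delta h_ta^{t-T}z_t+(\text{noise of variance }\delta^2).
\end{equation}
Its covariance with $z_T$ is $\delta h_t$. The sensors have unit cost, and the budget is one per step.

For a schedule $\cS$, let $h_\cS$ list the values $h_t$ of the selected sensors, and let $\Gamma_\cS$ be the covariance of their disturbance parts. It is nonsingular in all cases below. The covariance of the measurements exceeds $\Gamma_\cS$ by a positive semidefinite matrix of order $\delta^2$, so
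\begin{equation}\label{eq:small}
\delta^{-2}f(\cS)\le h_\cS^\top\Gamma_\cS^{-1}h_\cS,\qquad\text{with equality in the limit }\delta\to0 .
\end{equation}
Let $\Gamma=(a^{|s-t|})_{s,t\in[T]}$. The density of the time-reversed autoregression gives
\begin{equation}\label{eq:ar}
h^\top\Gamma^{-1}h=h_T^2+\tau\sum_{t<T}(h_t-ah_{t+1})^2 .
\end{equation}

The special weights are only a convenience. Adding $\xi I$ to each $W_t$ changes every value of $f$ by at most $\xi Td$. The change of coordinates $x_t\mapsto(W_t+\xi I)^{1/2}x_t$ then gives $W_t=I$ and preserves the memory. Taking $\xi$ small shows that both theorems below also hold for the unweighted MSE.

\subsection{Optimality of the Ratios}
\begin{theorem}[Limit on all online policies]\label{thm:lower}
For every $\tau>1$, integer $\alpha\ge1$ and $\epsilon>0$, there are a system with memory $\tau$ and a finitely supported law on menus such that every $\alpha$-relaxed online policy has
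\[
\E f(\cS)\le(\rho_\alpha(\tau)+\epsilon)\,\E\,\OPT ,
\]
where $\OPT>0$ always. This holds even if the policy knows the law, with scalar sensors of unit cost and a budget of one. For policies with window $\ell$, the same holds with $\rho_\alpha\bigl(1/(1-a^{2\ell})\bigr)$ in place of $\rho_\alpha(\tau)$.
\end{theorem}
\begin{proof}
We eliminate options at random, as is customary in online lower bounds \cite{borodin}. Let $\cN_1$ index $N^{T-1}$ disturbances, and let $\cN_{t+1}$ be a uniformly random subset of $\cN_t$ of size $|\cN_t|/N$. At step $t$, sensor $j\in\cN_t$ has disturbance part $p_{t,j}$.

Exactly one index survives to step $T$. Selecting it at every step gives $\Gamma_\cS=\Gamma$. So in every scenario, $\delta^{-2}\OPT\ge h^\top\Gamma^{-1}h-o(1)$ as $\delta\to0$.

An online policy selects at most $\alpha$ sensors per step, and at most one at step $T$. Thus $h_\cS^\top h_\cS\le h_T^2+\alpha\sum_{t<T}h_t^2$. With probability at least $1-\alpha T/N$, no selected index survives to the next step. All selected indices are then distinct, and $\Gamma_\cS=I$. In every case $\Gamma_\cS$ is block diagonal, with principal submatrices of $\Gamma$ as blocks, so $\Gamma_\cS\succeq\lambda_{\min}(\Gamma)I$. By \eqref{eq:small},
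\[
\delta^{-2}\,\E f(\cS)\le\Bigl(1+\frac{\alpha T}{N\lambda_{\min}(\Gamma)}\Bigr)\Bigl(h_T^2+\alpha\sum_{t<T}h_t^2\Bigr).
\]

Take $h_t=(-\varphi)^{T-t}$ with $\varphi=a/\theta\in(0,1]$, and put $s_T=\sum_{k=0}^{T-2}\varphi^{2k}$. Let $N\to\infty$ and $\delta\to0$. By \eqref{eq:ar}, our upper bound on the ratio tends to
\[
\frac{1+\alpha\varphi^2s_T}{1+\tau(\varphi+a)^2s_T}.
\]
As $T\to\infty$ we have $1/s_T\to1-\varphi^2$, and this expression tends to
\[
\frac{1+(\alpha-1)\varphi^2}{1-\varphi^2+\tau(\varphi+a)^2}
=\frac{1+(\alpha-1)\varphi^2}{\tau(1+a\varphi)^2}.
\]
For $\alpha=1$ we have $\varphi=1$, and the limit is $(1-a)/(1+a)$. For $\alpha\ge2$ we have $\varphi=a/(\alpha-1)$, and the limit is $(\alpha-1)/(\alpha\tau-1)$.

For window $\ell$, insert $\ell-1$ steps without sensors between consecutive steps of the construction. When the policy selects, it cannot see the next nonempty menu. The state observed at the active steps has coefficient $a^\ell$, so the argument applies with $a^\ell$ in place of $a$.
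\end{proof}

A $\rho$-competitive policy satisfies $\E f(\cS)\ge\rho\,\E\,\OPT$ under every law on menus. Theorem~\ref{thm:hrg} with $\gamma=1$ and Theorem~\ref{thm:lower} therefore show that $\rho_\alpha(\tau)$ is the optimal competitive ratio, in the sense of a supremum. They also show that knowing the law does not improve the worst case, and that the constant in Theorem~\ref{thm:sfs} is optimal.

For large $\tau$, the ratio is about $1/(4\tau)$ within budget. It is $1/(2\tau-1)$ with twice the budget, and it stays below $1/\tau$ for every fixed multiple of the budget. Look-ahead is more effective. By Theorems~\ref{thm:window} and~\ref{thm:lower} and the inequality $1-a^{2\ell}\le\ell/\tau$, the optimal ratio with window $\ell$ and $\alpha=1$ is $(1+o(1))\,\ell/(4\tau)$ as $\ell/\tau\to0$. A window of order $\tau$ is thus necessary and sufficient for a ratio bounded away from zero.

\subsection{Necessity of Randomization}
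In \cite{kaya}, randomization serves to save computation. Here it is needed for the guarantee itself.

\begin{theorem}[Limit on deterministic policies]\label{thm:det}
Let $\tau>1$, $\alpha=1$ and $0<\lambda<1-a$. No deterministic online policy guarantees, on all systems with memory at most $\tau$, a competitive ratio greater than
\[
\frac{\rho_1(\tau)+\lambda^2}{1+2a\lambda+\lambda^2}<\rho_1(\tau).
\]
\end{theorem}
\begin{proof}
Use disturbances indexed by $0,\dots,T+1$. Put $h_t=(-1)^t$, $j_0=0$ and $\cN_1=[T+1]$. At step $t$, sensor $j\in\cN_t$ has disturbance part $p_{t,j}-\lambda p_{t,j_{t-1}}$. Let $j_t$ be the policy's choice, and put $\cN_{t+1}=\cN_t\setminus\{j_t\}$. If the policy selects nothing, credit it with an arbitrary sensor, which can only increase $f$. Since the policy is deterministic, this menu sequence can be fixed in advance.

For the policy, $\Gamma_\cS$ is tridiagonal, with diagonal entries $1+\lambda^2$ and neighboring entries $-a\lambda$. One index in $[T+1]$ is never chosen. The schedule that always selects it has disturbance covariance $\Gamma+\lambda^2I$.

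Each of these two matrices $M$ has an inverse bounded uniformly in $T$. Each also satisfies $Mh=\phi h+e$, where the Euclidean norm of $e$ is bounded uniformly in $T$. For the first matrix, $\phi=1+2a\lambda+\lambda^2$. For the second,
\[
\phi=\lambda^2+\sum_{k\in\mathbb Z}(-a)^{|k|}=\lambda^2+\rho_1(\tau).
\]
In both cases $h^\top M^{-1}h=T/\phi+O(\sqrt T)$. Apply \eqref{eq:small}, and let $\delta\to0$ and then $T\to\infty$. The strict inequality in the statement is equivalent to $\lambda<2a\rho_1/(1-\rho_1)=1-a$.
\end{proof}

\section{Conclusion}
For known linear Gaussian dynamics with nonsingular process noise, we determined the worst-case fraction of the optimal MSE reduction that step-by-step sensor scheduling can guarantee. It depends only on the correlation between consecutive states and on the integer factor by which the budget is relaxed. HRG approaches it with a constant number of exact one-step optimizations per step, and loses only the oracle's own factor when these are approximate. Given a finitely supported model of availability, SFS attains it in expectation for all tasks at once.

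Three questions remain open: the exact ratio for deterministic policies, the exact ratio for each window length, and the extension to nonlinear dynamics such as the Lorenz model of \cite{kaya}, whose future linearizations are not known in advance.

\begin{thebibliography}{99}
\bibitem{das} A. Das and D. Kempe, ``Submodular meets spectral: Greedy algorithms for subset selection, sparse approximation and dictionary selection,'' in \emph{ICML}, 2011.
\bibitem{khanna} R. Khanna, E. Elenberg, A. Dimakis, S. Negahban, and J. Ghosh, ``Scalable greedy feature selection via weak submodularity,'' in \emph{AISTATS}, 2017.
\bibitem{hashemi} A. Hashemi, M. Ghasemi, H. Vikalo, and U. Topcu, ``Randomized greedy sensor selection: Leveraging weak submodularity,'' \emph{IEEE Trans. Automatic Control}, vol. 66, no. 1, 2021.
\bibitem{harshaw} C. Harshaw, M. Feldman, J. Ward, and A. Karbasi, ``Submodular maximization beyond non-negativity: Guarantees, fast algorithms, and applications,'' in \emph{ICML}, 2019.
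\bibitem{kaya} E. C. Kaya, M. Hibbard, T. Tanaka, U. Topcu, and A. Hashemi, ``Randomized greedy methods for weak submodular sensor selection with robustness considerations,'' \emph{Automatica}, vol. 171, 111984, 2025.
\bibitem{fisher} M. L. Fisher, G. L. Nemhauser, and L. A. Wolsey, ``An analysis of approximations for maximizing submodular set functions---II,'' \emph{Mathematical Programming Studies}, vol. 8, 1978.
\bibitem{williams} J. L. Williams, J. W. Fisher III, and A. S. Willsky, ``Performance guarantees for information theoretic active inference,'' in \emph{AISTATS}, 2007.
\bibitem{tzoumas} V. Tzoumas, A. Jadbabaie, and G. J. Pappas, ``Near-optimal sensor scheduling for batch state estimation: Complexity, algorithms, and limits,'' arXiv:1608.07533, 2016.
\bibitem{jawaid} S. T. Jawaid and S. L. Smith, ``Submodularity and greedy algorithms in sensor scheduling for linear dynamical systems,'' \emph{Automatica}, vol. 61, 2015.
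\bibitem{chamon} L. F. O. Chamon, G. J. Pappas, and A. Ribeiro, ``Approximate supermodularity of Kalman filter sensor selection,'' arXiv:1912.03799, 2019.
\bibitem{ward} J. Ward and M. Feldman, ``On maximizing a weakly submodular function over a matroid constraint via the greedy algorithm,'' arXiv:2609.05008, 2026.
\bibitem{vitus} M. P. Vitus, W. Zhang, A. Abate, J. Hu, and C. J. Tomlin, ``On efficient sensor scheduling for linear dynamical systems,'' \emph{Automatica}, vol. 48, no. 10, 2012.
\bibitem{dutta} S. Dutta, N. Wilde, and S. L. Smith, ``A unified approach to optimally solving sensor scheduling and sensor selection problems in Kalman filtering,'' arXiv:2304.02692, 2023.
\bibitem{peligrad} M. Peligrad, ``Central limit theorem for triangular arrays of non-homogeneous Markov chains,'' \emph{Probability Theory and Related Fields}, vol. 154, 2012.
\bibitem{gordin} M. I. Gordin, ``The central limit theorem for stationary processes,'' \emph{Soviet Mathematics Doklady}, vol. 10, 1969.
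\bibitem{devanur} N. R. Devanur and K. Jain, ``Online matching with concave returns,'' in \emph{STOC}, 2012.
\bibitem{eghbali} R. Eghbali and M. Fazel, ``Designing smoothing functions for improved worst-case competitive ratio in online optimization,'' in \emph{NIPS}, 2016.
\bibitem{thompson} W. R. Thompson, ``On the likelihood that one unknown probability exceeds another in view of the evidence of two samples,'' \emph{Biometrika}, vol. 25, 1933.
\bibitem{mcdiarmid} C. McDiarmid, ``On the method of bounded differences,'' in \emph{Surveys in Combinatorics}, 1989.
\bibitem{lin} M. Lin, Z. Liu, A. Wierman, and L. L. H. Andrew, ``Online algorithms for geographical load balancing,'' in \emph{International Green Computing Conference}, 2012.
\bibitem{borodin} A. Borodin and R. El-Yaniv, \emph{Online Computation and Competitive Analysis}. Cambridge University Press, 1998.
\end{thebibliography}
\end{document}
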